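\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Hp}{\mathcal{H}_\pi}
\newcommand{\g}{\mathfrak{g}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Phase retrieval frames for connected Lie groups]{Phase retrieval frames for nilpotent and general connected Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
F\"uhr and Oussa showed that every irreducible representation of a simply connected nilpotent Lie group has an orbit that does phase retrieval. We prove that a uniformly discrete part of a suitable orbit is enough, that this part can be chosen to be a frame, and that it determines all trace class operators. This holds for every irreducible representation of every connected Lie group.

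For nilpotent groups we also determine how sparse such frames can be. For Schr\"odinger representations they exist at the critical density one. For all other infinite-dimensional irreducible representations, a generic vector generates tight frames of this kind on arbitrarily widely separated sets.
\end{abstract}
\maketitle

\noindent\textbf{\small Keywords:} {\small phase retrieval; nilpotent Lie group; group frame; tight frame; Gabor frame; Beurling density}

\noindent\textbf{\small AMS Subject Classification:} {\small 42C15; 22E27; 22D10; 94A12}

\section{Introduction}

Phase retrieval asks whether a vector $f$ in a Hilbert space is determined, up to a unimodular factor, by the moduli $|\langle f,x_i\rangle|$ of its coefficients with respect to a system $(x_i)_{i\in I}$. If this is so for all $f$, the system \textbf{does phase retrieval}. In signal processing one wants the system to be a \textbf{frame}, which means that $\sum_i|\langle f,x_i\rangle|^2$ lies between two fixed positive multiples of $\|f\|^2$. The frame is \textbf{tight with bound $c$} if the sum equals $c\|f\|^2$.

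This paper is about systems with both properties that come from group representations. Let $\pi$ be a strongly continuous irreducible unitary representation of a connected Lie group $G$ on $\Hp$, and let
\[
K=\{x\in G:\pi(x)\in\T\cdot I\}
\]
be its projective kernel. For $\eta\in\Hp$ and $\Lambda\subset G$ we write $\pi(\Lambda)\eta=(\pi(\lambda)\eta)_{\lambda\in\Lambda}$. Given $C\subset G$, the set $\Lambda$ is \textbf{$C$-separated} if $\lambda^{-1}\lambda'\notin CK$ for all distinct $\lambda,\lambda'\in\Lambda$. It is \textbf{uniformly discrete} if this holds for some neighborhood $C$ of the identity. We call $\Lambda$ \textbf{thin} if, for every compact $C$, it becomes $C$-separated after removing finitely many points.

The main Lie group theorem of F\"uhr and Oussa \cite{FO} concerns simply connected nilpotent $G$. It provides a vector $\eta$ such that the full orbit $\pi(G)\eta$ does phase retrieval. Their vector also has the \textbf{full support property}: for each $f\neq0$, the function $x\mapsto\langle f,\pi(x)\eta\rangle$ is nonzero almost everywhere. F\"uhr \cite{F} has recently proved phase retrieval, and recovery of Hilbert--Schmidt operators, for continuous wavelet transforms. Both results use a continuum of measurements. Discrete systems in the orbits of nilpotent groups were constructed in \cite{GR,O}, but these are orthonormal bases and hence cannot do phase retrieval. As far as we know, phase retrieval on an entire infinite-dimensional irreducible representation space from a uniformly discrete part of one orbit has been established only in the first of the following two examples. These examples are the models for the two cases of our proof.

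\begin{example}\label{ex:H} (The Heisenberg groups) Up to scalars, the Schr\"odinger representation on $L^2(\R^n)$ consists of the operators
\[
\rho(z)f(t)=e^{2\pi i\omega\cdot t}f(t-x),\qquad z=(x,\omega)\in\R^{2n}.
\]
If $\rho(\Lambda)\eta$ is a frame, then $\Lambda$ has lower Beurling density at least one \cite{RS,CDH}. If $\Lambda$ is a lattice, then $\rho(\Lambda)\eta$ never does phase retrieval \cite{GL}. For the Gaussian on $\R$, phase retrieval sets of finite density were found in \cite{GLR}. Uniformly discrete ones, for a Gaussian times a polynomial on $\R^n$, are due to de Dios Pont, Greilhuber, Liehr and Taylor \cite{DGLT}.

We record a formula for later use. For a trace class operator $A$, the function $\widehat A(u)=\tr(A\rho(u)^*)$ is continuous, and $A\mapsto\widehat A$ is isometric from the Hilbert--Schmidt norm to $L^2(\R^{2n})$; see \cite[Chapter 1]{Fo}. Let $k_\eta(u)=\langle\eta,\rho(u)\eta\rangle$ be the ambiguity function. The isometry and the commutation relations for $\rho$ give
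\begin{equation}\label{eq:amb}
\langle A\rho(x,\omega)\eta,\rho(x,\omega)\eta\rangle=\int_{\R^{2n}}\widehat A(y,\nu)\,\overline{k_\eta(y,\nu)}\,e^{-2\pi i(\omega\cdot y-x\cdot\nu)}\,dy\,d\nu .
\end{equation}
\end{example}

\begin{example}\label{ex:E} (The Engel group) Consider on $L^2(\R)$ the translations $T_s$ together with the multiplications by $e^{2\pi ip(t)}$, where $p$ is a real polynomial of degree at most two. They generate an irreducible representation of a three-step nilpotent group. Conjugation by $T_s$ turns multiplication by $e^{2\pi ibt^2}$ into multiplication by $e^{2\pi ib(t+s)^2}$, which contains a modulation of frequency $2bs$. Thus any finite number of distinct tiny chirps map $T_s\eta$ to almost orthogonal vectors once $s$ is large, although they hardly move a given fixed vector. Nothing of the kind happens in Example \ref{ex:H}.
\end{example}

\subsection{Main contributions}

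We say that $(x_i)_{i\in I}$ \textbf{does trace class recovery} if $A=0$ is the only trace class operator with $\langle Ax_i,x_i\rangle=0$ for all $i$. This implies phase retrieval, as one sees by taking for $A$ a difference of two positive operators of rank at most one. We prove the following.
\begin{itemize}
\item For every irreducible representation of a connected Lie group there are $\eta$ and a uniformly discrete $\Lambda$ such that $\pi(\Lambda)\eta$ is a frame and does trace class recovery (Theorem \ref{thm:main}).
\item If the adjoint group of $G/K$ is unbounded, then a generic $\eta$ works and has the full support property. The frame can be made tight, with $\Lambda$ thin and $C$-separated for any prescribed compact $C$ (Theorem \ref{thm:unb}). For nilpotent $G$, this covers every irreducible representation with nonabelian $G/K$.
\item In the remaining infinite-dimensional cases, trace class recovery is possible from arbitrarily widely separated sets of density zero, and adjoining a Riesz basis gives a frame (Theorem \ref{thm:bdd}). In particular, there are Gabor frames of the minimal possible density one that do phase retrieval (Corollary \ref{cor:nil}).
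\end{itemize}
In contrast to \cite{DGLT}, we choose the window rather than prescribe it. The results do not cover Gaussian windows.

Several ideas in the proofs have earlier sources. Adding small, distant copies of prescribed vectors to a generator is a familiar device for systems of translates \cite{FOSZ} and in linear dynamics \cite{BM}. The relevance of unbounded conjugation to frames of translates was pointed out in \cite{FO2}. Frames that determine operators were studied, without group structure, in \cite{BCCT}. Our treatment of Example \ref{ex:H} adapts the use of periodic spectral gaps by Landau \cite{L}, Olevskii \cite{Ol}, and Olevskii and Ulanovskii \cite{OU}. The main new tool is Lemma \ref{lem:tree}, which approximates a rank-one operator to any accuracy at a fixed cost in the upper frame bound.

\section{Groups with unbounded adjoint action}\label{sec:unb}

This section treats the case where $\Ad(G/K)$, acting on the Lie algebra of $G/K$, is unbounded. We begin with notation and a reduction that are used in the next section as well.

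We write $x\otimes y$ for the operator $f\mapsto\langle f,y\rangle x$, and $[x]=x\otimes x$. Norms and closures of sets of operators refer to the operator norm. The orthogonal projection onto a subspace $F$ is denoted by $P_F$. For trace class $A$ we have $\langle Ax,x\rangle=\tr(A[x])$. Hence, if $\langle Ax_i,x_i\rangle=0$ for all $i$, then
\begin{equation}\label{eq:dual}
\langle Ax,x\rangle=0\quad\text{whenever}\quad[x]\in\overline{\spn}\{[x_i]:i\in I\}.
\end{equation}

\begin{remark}\label{rem:red}
Let $G'$ be the quotient of $G\times\T$ by the kernel of the representation $(x,\zeta)\mapsto\zeta\pi(x)$. This is a connected Lie group acting faithfully on $\Hp$. Its center is $\T$ by Schur's lemma, and $G'/\T\cong G/K$. Multiplying the vectors of a system by unimodular scalars affects neither frame bounds nor recovery properties, and separation is defined modulo $K$. For all these questions we may therefore assume that $\pi$ is faithful and that $K=\T$ is the center of $G$. The center of the Lie algebra $\g$ is then $\R Z$, with $\pi(\exp tZ)=e^{it}I$.
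\end{remark}

We need Moore's general form of the Mautner phenomenon.

\begin{theorem}[Moore \cite{M}]\label{thm:moore}
Let $G$ be a connected Lie group and $Y\in\g$. Let $\mathfrak h$ be the smallest ideal of $\g$ such that $\Ad(\exp\R Y)$ acts on $\g/\mathfrak h$ as a relatively compact group. In any unitary representation of $G$, a vector fixed by $\exp\R Y$ is fixed by the analytic subgroup with Lie algebra $\mathfrak h$.
\end{theorem}

It allows us to reproduce the effect seen in Example \ref{ex:E}.

\begin{lemma}\label{lem:spread}
Assume that $\Ad(G/K)$ is unbounded, and let $N\in\mathbb N$. There are sequences $(b_k)$ and $(g_{1,k}),\dots,(g_{N,k})$ in $G$ such that each $g_{i,k}$ tends to the identity and, in the weak operator topology,
\[
\pi(b_k)\to0,\qquad \pi(b_k^{-1}g_{i,k}^{-1}g_{j,k}b_k)\to0\quad(i\ne j).
\]
\end{lemma}

\begin{proof}
We use Remark \ref{rem:red}. Some $X\in\g$ has an adjoint orbit that is unbounded modulo $\R Z$. Fix a normed complement of $\R Z$ in $\g$. We can choose $b_k\in G$ with
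\[
\Ad(b_k^{-1})X=r_kY_k+s_kZ,\qquad r_k\to\infty,\quad Y_k\to Y,
\]
where $Y_k$ and $Y$ are unit vectors in the complement. The eigenvalues of $\ad Y_k$ are those of $\ad X$ divided by $r_k$. So $\ad Y$ is nilpotent, and it is nonzero because $Y\notin\R Z$.

We claim that $\pi(\exp\R Y)$ has no eigenvector. An eigenvector would be fixed by $\exp\R Y'$ for some $Y'\in Y+\R Z$. Let $\mathfrak h$ be the ideal associated to $Y'$ by Theorem \ref{thm:moore}. A bounded unipotent group is trivial, so $\mathfrak h\supset[Y,\g]\neq\{0\}$. The vectors fixed by the corresponding normal subgroup form a nonzero closed invariant subspace, which must be $\Hp$. This contradicts faithfulness.

Fix a unit vector $f$. Let $\mu_k$ and $\mu$ be the probability measures on $\R$ with characteristic functions $\langle\pi(\exp tY_k)f,f\rangle$ and $\langle\pi(\exp tY)f,f\rangle$. Then $\mu_k\to\mu$ weakly, and $\mu$ has no atoms by the claim. Put
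\[
\varphi_{k,f}(t)=\langle\pi(b_k^{-1}\exp(tX)b_k)f,f\rangle=e^{its_k}\int e^{itr_kx}\,d\mu_k(x).
\]
Let $t,t'$ be independent and uniformly distributed on $[0,h]$. For every $\delta>0$,
\begin{align*}
\mathbb E|\varphi_{k,f}(t-t')|^2&=\iint\big|\mathbb E\,e^{itr_k(x-y)}\big|^2d\mu_k(x)\,d\mu_k(y)\\
&\le(\mu_k\times\mu_k)\{|x-y|\le\delta\}+\frac4{(hr_k\delta)^2}.
\end{align*}
The upper limit of the right-hand side is at most $(\mu\times\mu)\{|x-y|\le\delta\}$. Letting $\delta\to0$ gives
\begin{equation}\label{eq:wiener}
\lim_{k\to\infty}\mathbb E|\varphi_{k,f}(t-t')|^2=0\qquad\text{for every }h>0 .
\end{equation}

Let $J_h=h^{-1}\int_0^h\pi(\exp tX)\,dt$. Then $\|J_h\pi(b_k)f\|^2=\mathbb E\,\varphi_{k,f}(t-t')\to0$. Thus every weak cluster point of $(\pi(b_k)f)$ is annihilated by all $J_h$. Since $J_h\to I$ strongly as $h\to0$, we obtain $\pi(b_k)\to0$ weakly.

Finally, let $(f_l)$ be dense in the unit sphere. Apply \eqref{eq:wiener} with $h=1/m$ to $N$ independent uniform points. This yields increasing indices $k(m)$ and numbers $t_{1,m},\dots,t_{N,m}\in[0,1/m]$ with
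\[
\sum_{l\le m}\sum_{i\neq j}|\varphi_{k(m),f_l}(t_{j,m}-t_{i,m})|^2<1/m .
\]
By density and polarization, the sequences $b_{k(m)}$ and $\exp(t_{i,m}X)$ have the required properties.
\end{proof}

For a unit vector $\eta$ and a finite set $\Delta\subset G$, let $S_\Delta=\sum_{\lambda\in\Delta}[\pi(\lambda)\eta]$ be the frame operator. The following is the only property of $\eta$ that enters the construction of the frame.

\begin{definition}\label{def:flex}
A unit vector $\eta$ is \textbf{flexible} if the following holds. Given $v\in\Hp$, a finite-dimensional subspace $F$, a compact set $C\subset G$ and $\delta>0$, there exist a finite $C$-separated set $\Delta\subset G\setminus C$, an orthogonal projection $P$ of finite rank with $PF=\{0\}$, and a unit vector $e$ in the range of $P$, such that
\[
\|S_\Delta-M\|<\delta,\qquad\text{where}\quad M=M(v,P,e)=P+v\otimes e+e\otimes v+[v].
\]
We call $\Delta$ a \textbf{block for $v$}, with model $M$ and error $\|S_\Delta-M\|$.
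\end{definition}

\begin{lemma}\label{lem:generic}
If $\Ad(G/K)$ is unbounded, the flexible vectors form a residual subset of the unit sphere of $\Hp$.
\end{lemma}

\begin{proof}
Let $(v_l)$ be dense in $\Hp$. Let $(C_m)$ be an increasing sequence of compact sets such that every compact subset of $G$ lies in one of them. Denote by $O_{l,m}$ the set of unit vectors for which $\Delta,P,e$ exist as in Definition \ref{def:flex}, with $v=v_l$, $C=C_m$, $\delta=1/m$, and with the condition $PF=\{0\}$ replaced by $\|Pv_i\|<1/m$ for $i\le m$. This set is open, because $S_\Delta$ depends continuously on $\eta$.

To prove that it is dense, fix a unit vector $\eta_0$, write $v=v_l$, and apply Lemma \ref{lem:spread} with a large $N$. Put
\[
\lambda_{i,k}=g_{i,k}b_k,\qquad\Delta_k=\{\lambda_{1,k},\dots,\lambda_{N,k}\},\qquad\eta_k=\eta_0+N^{-1/2}\pi(b_k)^{-1}v .
\]
The unitaries $\pi(\lambda_{i,k})$ and $\pi(\lambda_{i,k}^{-1}\lambda_{j,k})$, $i\ne j$, tend weakly to zero. The corresponding group elements therefore leave every compact subset of $G/K$. So for large $k$ the set $\Delta_k$ has $N$ elements, is $C_m$-separated, and misses $C_m$.

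The vectors $\pi(\lambda_{i,k})\eta_0$ tend weakly to zero, and their Gram matrix tends to the identity. Hence there are orthonormal systems $e_{1,k},\dots,e_{N,k}$ with $\|\pi(\lambda_{i,k})\eta_0-e_{i,k}\|\to0$. Since $\pi(g_{i,k})v\to v$, it follows that
\[
\big\|\pi(\lambda_{i,k})\eta_k-(e_{i,k}+N^{-1/2}v)\big\|\to0 .
\]
Let $P_k=\sum_i[e_{i,k}]$ and $e_k=N^{-1/2}\sum_ie_{i,k}$. Then $P_k\to0$ strongly, and
\[
\sum_{i=1}^N[e_{i,k}+N^{-1/2}v]=M(v,P_k,e_k).
\]
This operator has norm at most $(1+\|v\|)^2$, and $\|\eta_k\|^2\to1+\|v\|^2/N$. For the unit vectors $\eta_k/\|\eta_k\|$, the upper limit of the errors is therefore at most $(1+\|v\|)^2\|v\|^2/N$. These vectors lie within $2N^{-1/2}\|v\|$ of $\eta_0$. Choosing first $N$ and then $k$ large proves density.

Now let $\eta$ lie in all $O_{l,m}$, and let $v,F,C,\delta$ be given. The model is continuous in $v$, uniformly in $P$ and $e$, so we may assume $v=v_l$. Take data $\Delta_m,P_m,e_m$ witnessing $\eta\in O_{l,m}$. Then $P_m\to0$ strongly, whence $\|P_FP_m\|\to0$. For large $m$, the polar decomposition of $I-P_F$, restricted to the range of $P_m$, gives an isometry $W_m$ from that range into $F^\perp$. Its distance to the inclusion map tends to zero. Thus $\Delta_m$, $W_mW_m^*$ and $W_me_m$ satisfy Definition \ref{def:flex} for large $m$.
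\end{proof}

\begin{lemma}\label{lem:fs}
For any irreducible representation of a connected Lie group, the vectors with the full support property form a residual subset of the unit sphere.
\end{lemma}

\begin{proof}
Fix a compact set $C\subset G$, a closed ball $B\subset\Hp\setminus\{0\}$ and $m\in\mathbb N$. Let $D$ consist of the unit vectors $\eta$ such that, for some $f\in B$, the function $\langle f,\pi(\cdot)\eta\rangle$ vanishes on a subset of $C$ of Haar measure at least $1/m$. Countably many sets of this form cover all unit vectors without the full support property.

The set $D$ is closed. Indeed, let $\eta_k\to\eta$ with $\eta_k\in D$, and let $f_k\in B$ and $Z_k\subset C$ be associated vectors and zero sets. After passing to a subsequence, $f_k\to f\in B$ weakly. Then $\langle f,\pi(\cdot)\eta\rangle$ vanishes on $\limsup Z_k$, a set of measure at least $1/m$.

If $\eta\ne0$ is an analytic vector and $f\ne0$, then $\langle f,\pi(\cdot)\eta\rangle$ is real analytic and not identically zero, so its zero set is a null set. Analytic vectors are dense \cite{N}. Hence $D$ has empty interior.
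\end{proof}

For the rest of this section $\eta$ is flexible, and $K=\T$ as in Remark \ref{rem:red}. Blocks will be chosen one after another, always according to the following rule.

\begin{remark}\label{rem:rule}
Fix symmetric compact sets $\T\subset C_1\subset C_2\subset\cdots$ with $C_j\T=C_j$, such that every compact subset of $G$ lies in one of them. If $\Lambda'$ is the union of the first $j-1$ blocks, we choose the $j$th block by applying Definition \ref{def:flex} with $C=C_j\cup\Lambda'C_j$. The blocks are then pairwise disjoint. Moreover, two distinct points with $\lambda^{-1}\lambda'\in C_j$ must both lie in the first $j-1$ blocks. So the union of all blocks is $C_1$-separated and thin.
\end{remark}

A block for $v=Ru$ approximates $R^2[u]$ with a relative error of order $1/R$. Letting $R\to\infty$ would give trace class recovery, but it would destroy the upper frame bound. We therefore start with a \emph{small} multiple of $u$ and cancel the unwanted terms of the model recursively. We will use the estimate
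\begin{equation}\label{eq:M}
M(v,P,e)\le5P+\tfrac54[v],
\end{equation}
which follows from $[2e-v/2]\ge0$ and $[e]\le P$.

\begin{lemma}\label{lem:tree}
Let $u$ be a unit vector, $F$ a finite-dimensional subspace and $\varepsilon>0$. There is a finite union of blocks $\Delta$ such that
\begin{enumerate}
\item[(a)] $[u]$ is within $\varepsilon$ of $\spn\{[\pi(\lambda)\eta]:\lambda\in\Delta\}$;
\item[(b)] $S_\Delta\le\varepsilon I+25(I-P_F)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $0<\tau\le1$ with $5\tau^2\le\varepsilon$, and $m$ with $18(2/3)^m\le\varepsilon\tau^2/2$. We construct finite families of vectors $\mathcal V_0,\dots,\mathcal V_m$, starting with the single vector $\tau u$ as $\mathcal V_0$.

For $k<m$ and each $v\in\mathcal V_k$, choose a block for $v$, with model $M_v=M(v,P_v,e_v)$. We require that the range of $P_v$ be orthogonal to $F$ and to the ranges of all projections chosen earlier. We also require that the $j$th block chosen in this proof have error at most $2^{-j}\delta$, where $\delta=\varepsilon\tau^2/4$. The \emph{successors} of $v$ are
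\[
v_+=2e_v+\tfrac12v,\qquad v_-=2e_v-\tfrac12v,\qquad 2q\quad(q\in Q_v),
\]
where $Q_v$ is an orthonormal basis of the range of $P_v-[e_v]$. Let $\mathcal V_{k+1}$ be the family of all successors of members of $\mathcal V_k$, and let $\Delta$ be the union of all blocks chosen.

We have $[v_\pm]=4[e_v]\pm(v\otimes e_v+e_v\otimes v)+\frac14[v]$. This gives
\[
M_v=\tfrac{15}{16}[v]+\tfrac58[v_+]-\tfrac38[v_-]+\tfrac14\sum_{q\in Q_v}[2q],
\]
or equivalently
\begin{equation}\label{eq:rec}
[v]=\tfrac{16}{15}M_v-\tfrac23[v_+]+\tfrac25[v_-]-\tfrac4{15}\sum_{q\in Q_v}[2q].
\end{equation}
It also gives
\[
[v_+]+[v_-]+\sum_{q\in Q_v}[2q]\le\tfrac12[v]+8P_v .
\]
Hence $T_k=\sum_{v\in\mathcal V_k}[v]$ satisfies $T_{k+1}\le\frac12T_k+8\sum_{v\in\mathcal V_k}P_v$. The sum of all the $P_v$ is at most $I-P_F$, so summing over $k<m$ yields
\begin{equation}\label{eq:load}
\sum_{k=0}^mT_k\le2\tau^2[u]+16(I-P_F).
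\end{equation}
By \eqref{eq:M} and \eqref{eq:load},
\[
S_\Delta\le\delta I+5(I-P_F)+\tfrac54\sum_{k=0}^mT_k\le\big(\delta+\tfrac52\tau^2\big)I+25(I-P_F),
\]
which proves (b).

For (a), we apply \eqref{eq:rec} to $\mathcal V_0,\dots,\mathcal V_{m-1}$ in turn and obtain
\[
\tau^2[u]=\tfrac{16}{15}\sum_{k<m}\sum_{v\in\mathcal V_k}a_vM_v+\sum_{v\in\mathcal V_m}a_v[v],
\]
with real coefficients satisfying $|a_v|\le(2/3)^k$ for $v\in\mathcal V_k$. The last sum lies between $-(2/3)^mT_m$ and $(2/3)^mT_m$. By \eqref{eq:load}, its norm is at most $18(2/3)^m\le\varepsilon\tau^2/2$. Replacing each $M_v$ by the frame operator of its block changes the first term by at most $\frac{16}{15}\delta<\varepsilon\tau^2/2$. Division by $\tau^2$ proves (a).
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm:unb}
Let $\pi$ be an irreducible representation of a connected Lie group $G$ such that $\Ad(G/K)$ is unbounded. Then every $\eta$ in a residual subset of the unit sphere has the full support property and satisfies the following. For each $c>25$ and each compact $C\subset G$ there is a thin, $C$-separated set $\Lambda$ such that $\pi(\Lambda)\eta$ is a tight frame with bound $c$ and does trace class recovery.
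\end{theorem}

\begin{proof}
By Lemmas \ref{lem:generic} and \ref{lem:fs}, it suffices to construct $\Lambda$ for a flexible $\eta$. We choose blocks according to Remark \ref{rem:rule}, with $C_1\supset C$. Their union $\Lambda$ is then thin and $C$-separated.

Let $(u_n)$ be dense in the unit sphere. At any moment of the construction, let $\Lambda'$ be the finite set chosen so far, and put $R=cI-S_{\Lambda'}$. We will maintain the condition that $R\ge rI$ for some $r>0$, which may change from step to step. Initially $\Lambda'=\emptyset$.

Stage $n$ consists of Steps 1 and 2 below. At the beginning of each of these steps we let $F$ be the span of $u_1,\dots,u_n$ and $\pi(\Lambda')\eta$. Then $R$ commutes with $P_F$ and equals $cI$ on $F^\perp$.

\medskip\noindent\textbf{Step 1: Approximating $[u_n]$.}
Apply Lemma \ref{lem:tree} to $u_n$ and $F$ with $\varepsilon<\min(r,c-25,1/n)$, and add the resulting set $\Delta$ to $\Lambda'$. The condition on $R$ is preserved, because
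\[
R-S_\Delta\ge(r-\varepsilon)P_F+(c-25-\varepsilon)(I-P_F).
\]

\medskip\noindent\textbf{Step 2: Reducing the remainder.}
With the updated $R$, $r$ and $F$, let $(f_l)$ be an orthonormal basis of $F$. Put $v_l=(R/2)^{1/2}f_l$, so that $\sum_l[v_l]=\frac12RP_F$. Choose blocks for the $v_l$ whose projections are mutually orthogonal and vanish on $F$, and whose errors sum to at most $r/8$. Let $\Delta$ be their union and $M$ the sum of their models. Then $-R/8\le S_\Delta-M\le R/8$. By \eqref{eq:M},
\[
M\le5(I-P_F)+\tfrac58RP_F\le\tfrac58R .
\]
For $f\in F$ we have $\langle Mf,f\rangle=\sum_l|\langle f,v_l\rangle|^2=\frac12\langle Rf,f\rangle$. Consequently
\begin{equation}\label{eq:fill}
R-S_\Delta\ge\tfrac14R,\qquad\langle(R-S_\Delta)f,f\rangle\le\tfrac58\langle Rf,f\rangle\quad(f\in F).
\end{equation}
We add $\Delta$ to $\Lambda'$. The condition on $R$ is again preserved.

\medskip\noindent\textbf{Step 3: The system is a tight frame.}
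Let $R_n$ be the remainder after stage $n$. The $R_n$ are positive and decreasing. By \eqref{eq:fill}, $\langle R_nu_j,u_j\rangle\le c(5/8)^{n-j+1}$ for $n\ge j$. Since the $u_j$ are dense in the sphere and $\|R_n\|\le c$, we get $\langle R_nf,f\rangle\to0$ for all $f$. This means that
\[
\sum_{\lambda\in\Lambda}|\langle f,\pi(\lambda)\eta\rangle|^2=c\|f\|^2 .
\]

\medskip\noindent\textbf{Step 4: The system does trace class recovery.}
Every unit vector $u$ is the limit of a subsequence of $(u_n)$. By Step 1, $[u]$ lies in the closed span of the operators $[\pi(\lambda)\eta]$, $\lambda\in\Lambda$. If the quadratic form of a trace class operator $A$ vanishes on $\pi(\Lambda)\eta$, it therefore vanishes identically by \eqref{eq:dual}, and $A=0$.
\end{proof}

\section{Groups with bounded adjoint action}

We now assume that $\Ad(G/K)$ is bounded. Theorem \ref{thm:unb} cannot hold in this case, because of the density theorem quoted in Example \ref{ex:H}. We first show that this example is the only one, up to a finite-dimensional tensor factor.

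\begin{lemma}\label{lem:structure}
Assume that $\Ad(G/K)$ is bounded. Then $G/K\cong S\times\R^{2n}$, with $n\ge0$ and $S$ a compact connected Lie group. Up to unimodular scalars, $(s,z)$ acts on $\Hp\cong\C^d\otimes L^2(\R^n)$ as the tensor product of $\sigma(s)$ and $\rho(z)$, where $\sigma$ is an irreducible projective representation of $S$. There is a unit vector $\xi\in\C^d$ such that the operators $[\sigma(s)\xi]$, $s\in S$, span $\C^{d\times d}$.
\end{lemma}

\begin{proof}
We use Remark \ref{rem:red}. The algebra $\g/\R Z$ has an invariant scalar product, so it is the direct sum of a compact semisimple ideal and its center. Let $\mathfrak n\subset\g$ be the preimage of this center. It is the radical of $\g$, and $[\g,\mathfrak n]\subset\R Z$. A Levi subalgebra $\mathfrak s$ is compact, and the Jacobi identity gives $[\mathfrak s,\mathfrak n]=[[\mathfrak s,\mathfrak s],\mathfrak n]=\{0\}$. The center of $\mathfrak n$ is therefore $\R Z$. So $\mathfrak n$ is a Heisenberg algebra of some dimension $2n+1$, where $n=0$ is allowed.

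The universal cover of $G$ is thus the product of a compact semisimple group $\widetilde S$ and a Heisenberg group. The lift of $\pi$ is a tensor product of irreducible representations of the two factors. Call the first one $\sigma$. By the Stone--von Neumann theorem, the second one is the Schr\"odinger representation in suitable coordinates. We let $S$ be the quotient of $\widetilde S$ by the projective kernel of $\sigma$.

The last assertion is a classical property of highest weight vectors. Let $\xi$ be one, and let $\mathcal S$ be the span in question. It is invariant under commutators with $d\sigma(\mathfrak s_\C)$. For a raising operator $N$ we have
\[
N(\xi\otimes y)-(\xi\otimes y)N=-\xi\otimes N^*y .
\]
The lowering operators $N^*$ generate $\C^d$ from $\xi$. Hence $\xi\otimes y\in\mathcal S$ for all $y$. Conjugating by $\sigma(s)$ and using irreducibility gives $\mathcal S=\C^{d\times d}$.
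\end{proof}

Let $n\ge1$ and $L>0$. We will use the lattice
\[
\Gamma=\big((4L)^{-1}\Z\times\Z^{n-1}\big)\times\big(4L\Z\times\Z^{n-1}\big)\subset\R^{2n},
\]
which has density one, and the vector $w=(0,(L,0,\dots,0))\in\R^n\times\R^n$. Note that $4w\in\Gamma$.

The next lemma supplies the window. By part (d), each measurement can be replaced by measurements far out on an arithmetic progression.

\begin{lemma}\label{lem:window}
There is $\phi\in L^2(\R^n)$ with the following properties:
\begin{enumerate}
\item[(a)] $e^{|t|}\phi(t)$ is bounded;
\item[(b)] $\rho(\Gamma)\phi$ is a Riesz basis of $L^2(\R^n)$;
\item[(c)] $k_\phi\neq0$ on a dense subset of $\R^{2n}$;
\item[(d)] $[\phi]\in\overline{\spn}\{[\rho(lw)\phi]:l\in\Z,\ l\ge R\}$ for every $R\in\mathbb N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put
\[
U=\{t\in\R^n:Lt_1\in(0,\tfrac12)+\Z\},\qquad E=[\tfrac1{8L},\tfrac3{8L})\times[0,1)^{n-1}.
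\]
Let $\mathcal X$ be the Banach space obtained by completing $C_c(U)$ in the norm $\|\psi\|_{\mathcal X}=\sup_te^{|t|}|\psi(t)|$. We look for $\phi$ of the form
\[
\phi=|E|^{-1/2}\mathbf 1_E+\psi,\qquad\psi\in\mathcal X .
\]
Then (a) is automatic. We show that (b) holds for $\psi$ near $0$, and that (c) and (d) hold for $\psi$ in residual sets. The lemma then follows from Baire's theorem.

For $\psi=0$, the system in (b) is an orthonormal basis. The translates $E'$ of $E$ along $(4L)^{-1}\Z\times\Z^{n-1}$ tile $\R^n$. By Parseval's identity on each tile, the coefficient operator of $\rho(\Gamma)(\psi\mathbf 1_{E'})$ has norm at most $|E|^{1/2}\sup_{E'}|\psi|$. Summing over $E'$ shows that the coefficient operator of $\rho(\Gamma)\psi$ has norm $O(\|\psi\|_{\mathcal X})$. For small $\psi$, the coefficient operator of $\rho(\Gamma)\phi$ is thus a small perturbation of a unitary operator, and so it is invertible. This gives (b).

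For (c), fix $u=(y,\nu)$ with $Ly_1\notin\frac12+\Z$. Then $U\cap(U-y)$ is open and nonempty. If $0\ne\chi\in C_c(U\cap(U-y))$, then both $\chi$ and $\rho(u)\chi$ belong to $\mathcal X$. So the sesquilinear form $\langle\cdot,\rho(u)\,\cdot\rangle$ is nonzero on $\mathcal X$, and polarization provides $\psi_0\in\mathcal X$ with $k_{\psi_0}(u)\ne0$. On every real line in the direction $\psi_0$, the continuous function $\psi\mapsto k_\phi(u)$ is a polynomial of degree exactly two. It is therefore nonzero on a dense open subset of $\mathcal X$. Now let $u$ run through a countable dense set of such points.

For (d), fix $R$ and $\varepsilon>0$. The set of $\psi$ for which $[\phi]$ has distance less than $\varepsilon$ from the span in (d) is open. It suffices to show that it contains $C_c(U)$. For $\psi\in C_c(U)$, the support of $\phi$ is a compact subset of $U$. The operator $[\rho(lw)\phi]$ has the integral kernel
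\[
\zeta^l\phi(t)\overline{\phi(t')},\qquad\zeta=e^{2\pi iL(t_1-t_1')}.
\]
On the support of this kernel, $\zeta$ stays in a closed arc $J\subset\T\setminus\{-1\}$. By Runge's theorem, $\zeta^{-R}$ is a uniform limit of polynomials on $J$. Hence the constant $1$ is a uniform limit on $J$ of finite sums $\sum_{l\ge R}c_l\zeta^l$. The corresponding operators $\sum_lc_l[\rho(lw)\phi]$ converge to $[\phi]$ in the Hilbert--Schmidt norm, hence in the operator norm.
\end{proof}

In the next theorem, Beurling densities are computed from the $\R^{2n}$-components of the points, counted with multiplicity.

\begin{theorem}\label{thm:bdd}
Let $\pi$ be an infinite-dimensional irreducible representation of a connected Lie group $G$ such that $\Ad(G/K)$ is bounded, and let $C\subset G$ be compact. There exist $\eta\in\Hp$ and a uniformly discrete set $\Lambda=\Lambda_0\cup\Lambda_1$ such that
\begin{enumerate}
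\item[(a)] $\Lambda_0$ is $C$-separated and has upper Beurling density zero, and $\pi(\Lambda_0)\eta$ does trace class recovery;
\item[(b)] $\pi(\Lambda_1)\eta$ is a Riesz basis, and $\Lambda_1$ has upper and lower Beurling density $d$, with $d$ as in Lemma \ref{lem:structure};
\item[(c)] $\pi(\Lambda)\eta$ is a frame.
\end{enumerate}
\end{theorem}

\begin{proof}
We identify $G/K$ with $S\times\R^{2n}$, where now $n\ge1$, and $\Hp$ with $L^2(\R^n,\C^d)$. Let $L>0$ exceed the norm of the $\R^{2n}$-component of every element of $C$. Take $\xi$ and $\phi$ from Lemmas \ref{lem:structure} and \ref{lem:window}, and put $\eta(t)=\phi(t)\xi$.

Choose $s_1,\dots,s_{d^2}\in S$ such that the vectors $\xi_i=\sigma(s_i)\xi$ give a basis $([\xi_i])$ of $\C^{d\times d}$. The $\xi_i$ span $\C^d$, so we may assume that $\xi_1,\dots,\xi_d$ is a basis. Then $\Lambda_1=\{s_1,\dots,s_d\}\times\Gamma$ satisfies (b). We extend $s_j$ and $\xi_j$ to all $j\in\mathbb N$ with period $d^2$.

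\medskip\noindent\textbf{Step 1: Construction of $\Lambda_0$.}
Let $\Omega=\{(x,\omega):L/4<\omega_1<3L/4\}$. Choose $z_j\in\Omega$ so that, for each residue class of $j$ modulo $d^2$, the corresponding points are dense in $\Omega$. Up to a unimodular scalar, the point $(s_j,z_j+lw)$ gives the vector
\[
x_{j,l}=\big(\rho(z_j+lw)\phi\big)\,\xi_j .
\]
Let $B$ be an upper frame bound of $\rho(\Gamma)\phi$. Since $4w\in\Gamma$, each sequence $(x_{j,l})_{l\in\Z}$ has the upper frame bound $4B$.

We choose finite progressions
\[
\Delta_j=\{(s_j,z_j+lw):R_j\le l\le R_j'\}
\]
in succession. Let $F_j$ be the span of the vectors belonging to $\Delta_1,\dots,\Delta_{j-1}$. First take $R_j$ so large that all points $z_j+lw$ with $l\ge R_j$ have distance at least $2^jL$ from the $\R^{2n}$-components of the earlier points, and that
\begin{equation}\label{eq:tail}
\sum_{l\ge R_j}\|P_{F_j}x_{j,l}\|^2\le4^{-j}.
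\end{equation}
This is possible because the sum over all $l\in\Z$ is at most $4B\dim F_j$. Then use Lemma \ref{lem:window}(d), conjugated by $\rho(z_j)$, to choose $R_j'$ such that
\begin{equation}\label{eq:approx}
\operatorname{dist}\big([\rho(z_j)\phi],\ \spn\{[\rho(z_j+lw)\phi]:R_j\le l\le R_j'\}\big)<1/j .
\end{equation}
Put $\Lambda_0=\bigcup_j\Delta_j$.

\medskip\noindent\textbf{Step 2: Separation and density.}
The $\R^{2n}$-components of distinct points of $\Lambda_0$ are at least $L$ apart, so $\Lambda_0$ is $C$-separated. Their coordinates $\omega_1$ lie in $(L/4,3L/4)+L\Z$, so they are at least $L/4$ away from $\Gamma$. Hence $\Lambda$ is uniformly discrete.

If a ball of radius $r$ in $\R^{2n}$ meets the progressions with indices $i<j$, then $2^jL\le2r$. Each progression has at most $2r/L+1$ points in the ball. As $r\to\infty$, the ball therefore contains $O(r\log r)$ points, uniformly in its center. Since $2n\ge2$, the upper density of $\Lambda_0$ is zero.

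\medskip\noindent\textbf{Step 3: The frame bounds.}
The lower bound follows from (b). Let $T_j:\ell^2(\Delta_j)\to\Hp$ be the synthesis operator of the $j$th progression. Then $\|T_j\|\le2\sqrt B$, and $\|P_{F_j}T_j\|\le2^{-j}$ by \eqref{eq:tail}. The operators $(I-P_{F_j})T_j$ map into the mutually orthogonal spaces $F_{j+1}\ominus F_j$. So the synthesis operator of $\pi(\Lambda_0)\eta$ has norm at most $2\sqrt B+1$. This proves (c).

\medskip\noindent\textbf{Step 4: Trace class recovery.}
Let $A$ be a trace class operator whose quadratic form vanishes on $\pi(\Lambda_0)\eta$. For $1\le i\le d^2$, define the trace class operator $A_i$ on $L^2(\R^n)$ by $\langle A_if,h\rangle=\langle A(f\xi_i),h\xi_i\rangle$, and let
\[
\Phi_i(z)=\langle A_i\rho(z)\phi,\rho(z)\phi\rangle .
\]
By \eqref{eq:approx}, $\Phi_i(z_j)\to0$ as $j\to\infty$ with $j\equiv i$ modulo $d^2$. By continuity and the choice of the $z_j$, the function $\Phi_i$ vanishes on $\Omega$.

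Plancherel's theorem and Lemma \ref{lem:window}(a) give
\[
\int|k_\phi(y,\nu)|^2d\nu=\int|\phi(t)|^2|\phi(t-y)|^2dt=O(e^{-|y|}).
\]
Since $\widehat{A_i}\in L^2$, it follows that $e^{|y|/4}\widehat{A_i}\,\overline{k_\phi}$ is integrable. By \eqref{eq:amb}, $\Phi_i(x,\omega)$ is therefore real analytic in $\omega$ for each $x$. Hence $\Phi_i=0$ everywhere. Uniqueness of the Fourier transform yields $\widehat{A_i}\,\overline{k_\phi}=0$. Both factors are continuous, so Lemma \ref{lem:window}(c) gives $\widehat{A_i}=0$, that is, $A_i=0$.

Finally, fix $f,h\in L^2(\R^n)$. The form $(a,b)\mapsto\langle A(fa),hb\rangle$ on $\C^d$ is given by a matrix orthogonal to all $[\xi_i]$. This matrix is zero, and so $A=0$.
\end{proof}

The two cases together give our main result.

\begin{theorem}\label{thm:main}
Let $\pi$ be an irreducible unitary representation of a connected Lie group $G$. Then there exist $\eta\in\Hp$ and a uniformly discrete set $\Lambda\subset G$ such that $\pi(\Lambda)\eta$ is a frame and does trace class recovery. In particular, this frame does phase retrieval.
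\end{theorem}

\begin{proof}
If $\Ad(G/K)$ is unbounded, apply Theorem \ref{thm:unb} with a compact neighborhood $C$ of the identity. If it is bounded and $\dim\Hp=\infty$, apply Theorem \ref{thm:bdd}. In the remaining case, Lemma \ref{lem:structure} holds with $n=0$. We then take $\eta=\xi$ and $d^2$ group elements for which the operators $[\sigma(s)\xi]$ form a basis of $\C^{d\times d}$.
\end{proof}

For the groups considered in \cite{FO}, requiring phase retrieval does not raise the density that a frame needs.

\begin{corollary}\label{cor:nil}
Let $\pi$ be an infinite-dimensional irreducible representation of a simply connected, connected nilpotent Lie group $G$.
\begin{enumerate}
\item[(a)] If $G/K$ is nonabelian, then the conclusion of Theorem \ref{thm:unb} holds. In particular, a vector with the full support property generates tight frames that do phase retrieval, on thin and arbitrarily widely separated sets.
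\item[(b)] If $G/K$ is abelian, then $\pi$ is the representation of Example \ref{ex:H}, up to scalars. There is a frame $\rho(\Lambda)\eta$ that does phase retrieval, with $\Lambda$ uniformly discrete and of upper and lower Beurling density one. No frame of the form $\rho(\Lambda)\eta$ has smaller lower density.
\end{enumerate}
\end{corollary}

\begin{proof}
The group $\Ad(G/K)$ is unipotent. It is thus bounded exactly when it is trivial, that is, when $G/K$ is abelian. This gives (a). In case (b), the semisimple factor in Lemma \ref{lem:structure} is trivial, so Theorem \ref{thm:bdd} applies with $d=1$. The last assertion is the density theorem of \cite{RS,CDH}.
\end{proof}

\section*{Concluding remarks}

The windows in this paper come from Baire category arguments, whereas those of \cite{FO} are explicit. We make no claim about their smoothness, and in Theorem \ref{thm:bdd} we do not assert the full support property. It would be interesting to know whether the Gaussian vectors of \cite{FO} admit uniformly discrete phase retrieval sets for every nilpotent group, as they do for the Heisenberg groups by \cite{DGLT}.

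Our results concern uniqueness. Uniform stability is not available, since no frame of an infinite-dimensional Hilbert space does phase retrieval with a uniform Lipschitz bound \cite{CCD}.

Finally, we have not optimized the constant $25$ in Theorem \ref{thm:unb}. A tight frame of unit vectors with bound $1$ is an orthonormal basis, so some redundancy is needed. We do not know the infimum of the bounds $c$ for which the theorem remains true.

\end{document}
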